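# Estimation of Varying Coefficients in Autoregressions with Infinite Variance: Lag Order and the Oracle Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the autoregression $Y_t=\sum_{s=1}^d f_s(Y_{t-a_s})Y_{t-b_s}+\varepsilon_t$ with $1=b_1<\dots<b_d$. The coefficient functions are positive, satisfy a contraction bound, and have Hölder smoothness $\beta\ge1$ on the real line. The innovations have a known smooth symmetric density with Pareto tails of index $1<\alpha<2$. If $a_s>b_s$ and the other coefficients are known, the pointwise minimax rate for $f_s$ is $n^{-\beta/(\alpha\beta+1)}$. We prove that this oracle rate remains attainable with the other coefficients unknown if and only if $a_r>b_s$ for every $r<s$. The condition is automatic for a common index variable. It fails for the second coefficient in the specification that Yang, Härdle and Park fitted to West German GNP. For a family of two-term models containing that specification, the minimax rate for the second coefficient is $n^{-\gamma\beta/(2\beta+1)}$, where $\gamma=(3\beta+1)/(\alpha\beta+\beta+1)$. It is $n^{-\gamma/2}$ when that coefficient is constant.

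KEY WORDS: Heavy tails; Minimax rate; Oracle property; Partially linear model; Van Trees inequality

## 1 INTRODUCTION

A main attraction of structured nonparametric models is that one component can often be estimated as accurately as if the others were known. For the varying coefficient model $E(Y|\mathbf X,\mathbf T)=\sum_s f_s(X_s)T_s$ of Hastie and Tibshirani (1993), Yang, Härdle and Park (2002) showed that marginal integration attains the univariate rate even when each coefficient has its own index variable. Lee, Mammen and Park (2012) obtained the oracle variance by smooth backfitting. Wang and Yang (2007) proved an oracle property for additive autoregressions. Autoregressions with one common index variable were studied by Chen and Tsay (1993) and Cai, Fan and Yao (2000).

In this paper we consider

$$Y_t=\sum_{s=1}^d f_s(Y_{t-a_s})\,Y_{t-b_s}+\varepsilon_t,\qquad t=1,\dots,n, \tag{1}$$

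with $Y_t=0$ for $t\le0$. The index lags $a_s$ and the multiplier lags $1=b_1<\dots<b_d$ are known positive integers. The innovations have tail index $\alpha\in(1,2)$, so the second moments required by the work above are infinite.

Infinite variance helps in linear autoregression, because a large value makes an informative regressor. The coefficients can then be estimated at rate $n^{-1/\alpha}$ (Davis, Knight and Liu 1992; Andrews, Calder and Davis 2009). Integrated multipliers similarly speed up the estimation of coefficient functions (Cai, Li and Park 2009). In (1), however, a large value also enters as an index, and it sends a coefficient function to a region with few observations. We ask whether the oracle rate survives this.

As an illustration, take the model that Yang, Härdle and Park fitted to West German real GNP,

$$Y_t=f_1(Y_{t-2})Y_{t-1}+f_2(Y_{t-4})Y_{t-3}+\varepsilon_t. \tag{2}$$

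Suppose a shock of size $M$ follows a quiet period. One step later it multiplies $f_1$ at an ordinary argument, and reveals that value with error of order $1/M$. Three steps later it multiplies $f_2$ at an ordinary argument. By then the same equation contains a second term of size $M$, in which $f_1$ is evaluated at an argument of size $M$. The shock is informative about $f_2$ only to the extent that the remote tail of $f_1$ can be learned.

Accordingly, we call $f_s$ *masked* if $a_r\le b_s$ for some $r<s$. Our results assume a known smooth symmetric innovation density with Pareto tails, and positive, contractive, $\beta$-smooth coefficients with $\beta\ge1$. We show that a coefficient with $a_s>b_s$ can be estimated at its oracle rate exactly when it is not masked. Thus the oracle property can fail by a power of $n$ although all functions are equally smooth, and this happens only when index variables differ. For a family of two-term models including (2), we find the exact rate under masking, both for a varying and for a constant coefficient. To our knowledge, neither these rates nor the role of the lag order have been obtained before.

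Section 2 treats oracle rates and unmasked coefficients, and Section 3 treats masked coefficients. Section 4 returns to (2). The precise assumptions and all proofs are in the Appendix.

## 2 ESTIMATION OF UNMASKED COEFFICIENTS

Throughout, $c_-\le f_s\le c_+$ with $0<c_-<c_+<1/d$. We put $\ell=\lceil\beta\rceil-1$ and let $p$ be the largest lag. Fix $D_0=[-x_0,x_0]$ with $x_0\ge1$, and define

$$\mathcal R_n(u)=\inf_{\hat f}\ \sup_{f_1,\dots,f_d}\ \sup_{x\in D_0}P\{|\hat f(x)-f_s(x)|\ge u\},$$

where the functions range over the class in assumption A2. A sequence $r_n$ is *attainable* if $\lim_{C\to\infty}\limsup_n\mathcal R_n(Cr_n)=0$. It is a *lower rate* if $\liminf_n\mathcal R_n(cr_n)>0$ for some $c>0$. It is the *minimax rate* if it is both. The tuning constants of an estimator may therefore depend on the tolerated error probability. In the *oracle problem*, the functions $f_q$, $q\ne s$, are fixed and known.

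Our estimators use short stretches of the series that follow quiet periods. Choose $\rho\in(0,1)$ with $c_+\sum_q\rho^{-b_q}<1$, and put

$$V_t=\max_{0\le k<p}\rho^k|Y_{t-k}|,\qquad v_0=\frac{1+E|\varepsilon_1|}{1-\rho}.$$

Let $\sigma_1=0$ and $\sigma_{i+1}=\min\{t\ge\sigma_i+2p+1:V_t\le v_0\}$. The $i$-th *trial* is

$$(\xi_{-p},\dots,\xi_p)=(Y_{\sigma_i+1},\dots,Y_{\sigma_i+2p+1}),$$

where the dependence on $i$ is suppressed. Write $Z=(\xi_{-p},\dots,\xi_{-1})$ and $Q=D_0^p$, and let $e_k$ be the innovation in $\xi_k$. We group the trials into consecutive blocks of size $n_0=\lfloor\eta n\rfloor$, with $\eta>0$ small. If the required blocks are not finished by time $n$, the estimate is arbitrary.

The basic smoother is local polynomial interpolation. Its inputs are an interval $D$ of length at least 2, a number $\nu>0$, and one pair $(X_i,R_i)$ from each selected trial of a block. Fix $x\in D$.

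(i) For each $k\ge0$ with $\delta_k=2^k/(n_0\nu)\le1$, take the interval of length $\delta_k$ running from $x$ towards the farther end of $D$. Cut it into $2\ell+1$ equal pieces and keep the $\ell+1$ odd-numbered ones.

(ii) Call scale $k$ *complete* if every kept piece contains a selected $X_i$.

(iii) At the smallest complete scale, interpolate the first pair from each kept piece by a polynomial of degree at most $\ell$, and evaluate it at $x$. If no scale is complete, return $c_-$.

Suppose that $a_s>b_s$ and $f_s$ is not masked. Then the same holds for every $q<s$, so we can estimate $f_1,\dots,f_s$ in turn from successive blocks. Put $H=n^{\beta/(\alpha\beta+1)}$ and select the trials with $Z\in Q$ and $H\le\xi_0\le2H$. Define $\tilde f_s$ by interpolation with $D=D_0$, $\nu=H^{-\alpha}$ and

$$X_i=\xi_{b_s-a_s},\qquad R_i=\frac1{\xi_0}\Big\{\xi_{b_s}-\sum_{q<s}\tilde f_q(\xi_{b_s-a_q})\xi_{b_s-b_q}\Big\}. \tag{3}$$

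**Theorem 1** *Let assumptions A1 and A2 of the Appendix hold.*

*(i) If $a_s>b_s$, the minimax rate in the oracle problem is $n^{-\beta/(\alpha\beta+1)}$.*

*(ii) If $a_s>b_s$ and $f_s$ is not masked, this is also the minimax rate when all coefficients are unknown.*

*(iii) If $a_s\le b_s$, then $n^{-\beta/(2\beta+1)}$ is a lower rate, even in the oracle problem.*

By (iii), heavy tails can improve on the classical rate only if the index precedes its multiplier. When all index lags are equal, $a_s>b_s$ already implies that $f_s$ is not masked.

## 3 ESTIMATION OF MASKED COEFFICIENTS

Define

$$\gamma=\frac{3\beta+1}{\alpha\beta+\beta+1},\qquad M=n^{\beta/(\alpha\beta+\beta+1)},\qquad\delta=M^{-1/\beta},\qquad N=nM^{-\alpha}. \tag{4}$$

Then $N=M/\delta$ and $NM^2=n^\gamma$. These identities explain the rates below. The number of shocks of size $M$ is of order $N$. Learning a coefficient on $[M,2M]$ to accuracy $1/M$ takes $M/\delta$ of them, so $M$ is the highest level at which this can be done. Together these shocks carry information of order $NM^2$.

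**Theorem 2** *Let A1 and A2 hold, let $a_s>b_s$, and let $f_s$ be masked. Then $n^{-\gamma\beta/(2\beta+1)}$ is a lower rate for $f_s$. If $f_s$ is known to be constant, $n^{-\gamma/2}$ is a lower rate.*

Since

$$(2\beta+1)(\alpha\beta+\beta+1)-(3\beta+1)(\alpha\beta+1)=\beta^2(2-\alpha)>0,$$

the first of these rates is polynomially slower than the oracle rate. Theorems 1 and 2 therefore give the following characterization.

**Corollary 1** *Under A1 and A2, a coefficient $f_s$ with $a_s>b_s$ can be estimated at its oracle rate if and only if $a_r>b_s$ for all $r<s$.*

We now construct an estimator that matches Theorem 2 when

$$d=2,\qquad 2\le a_1<b_2<\min(2a_1,a_2). \tag{5}$$

Write $a=a_1$, $b=b_2$, $j=b-a$ and $X=\xi_{b-a_2}$. Each trial contains the two equations

$$\xi_a=f_1(\xi_0)\xi_{a-1}+f_2(\xi_{a-a_2})\xi_{a-b}+e_a, \tag{6}$$

$$\xi_b=f_1(\xi_j)\xi_{b-1}+f_2(X)\xi_0+e_b. \tag{7}$$

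With $\omega=c_-^p/4$, define the events

$$A_i=\{Z\in Q,\ M\le\xi_0\le2M,\ \xi_{a-1}\ge\omega M\},$$

$$B_i=\{Z\in Q,\ M\le\xi_j\le2M,\ \xi_0\text{ and }\xi_{b-1}\in[\omega M,M/\omega]\}.$$

Pilot estimates from (6) and (7) have errors of order $1/M$, which is too large. However, $\xi_0$ on $A_i$ and $\xi_j$ on $B_i$ have almost the same distribution, because the Pareto law is scale invariant. The pilot error for $f_1$ thus has almost the same distribution in the two equations, and its effect on (7) can be measured from (6).

Fix $x\in D_0$. Let $I_x\subset D_0$ be an interval of length $h=n^{-\gamma/(2\beta+1)}$ containing $x$, and let $\mathbf p(z)=(\{(z-x)/h\}^k)_{0\le k\le\ell}$. If $f_2$ is known to be constant, use $I_x=D_0$, $h=2x_0$ and $\mathbf p\equiv1$ instead. Let $\varphi$ be the characteristic function of $\varepsilon_t$. Take a large constant $S$ and a small constant $\lambda>0$. Each of the following steps uses a new block.

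(i) Compute $\tilde f_1$ on $[M,2M]$ by interpolating $(\xi_0,\xi_a/\xi_{a-1})$ over the trials with $A_i$, using $\nu=M^{-1-\alpha}$.

(ii) Compute $\tilde f_2$ on $D_0$ by interpolating $(X,\{\xi_b-\tilde f_1(\xi_j)\xi_{b-1}\}/\xi_0)$ over the trials with $B_i$, using $\nu=M^{-\alpha}$. Let $\tilde P$ be the polynomial in the span of $\mathbf p$ that agrees with $\tilde f_2$ at $\dim\mathbf p$ equispaced points of $I_x$.

(iii) Put $U_i=M\{\xi_a-\tilde f_1(\xi_0)\xi_{a-1}-\tilde f_2(\xi_{a-a_2})\xi_{a-b}\}/\xi_{a-1}$, and

$$\hat\chi=\arg\hat\Gamma,\qquad\hat\Gamma=\frac1N\sum_i1(A_i)\frac{\exp(\mathrm i\lambda U_i)}{\varphi(\lambda M/\xi_{a-1})}.$$

(iv) Put $U_i'(\theta)=M[\xi_b-\tilde f_1(\xi_j)\xi_{b-1}-\{\tilde P(X)+\theta^T\mathbf p(X)/M\}\xi_0]/\xi_{b-1}$, and

$$\Psi(\theta,z)=\frac1{Nh}\sum_i1(B_i,X\in I_x)\,\mathbf p(X)\,\frac{\sin\{\lambda U_i'(\theta)-z\}}{\varphi(\lambda M/\xi_{b-1})}.$$

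Let $\hat\theta$ minimize $|\Psi(\theta,\hat\chi)|$ over $|\theta|\le S$, and set

$$\hat f_2(x)=\tilde P(x)+\hat\theta^T\mathbf p(x)/M. \tag{8}$$

The division by $\varphi$ and the use of a phase are borrowed from deconvolution (Stefanski and Carroll 1990; Delaigle and Hall 2016).

**Theorem 3** *Under A1, A2 and (5), the minimax rate for $f_2$ is $n^{-\gamma\beta/(2\beta+1)}$. If $f_2$ is known to be constant, the minimax rate is $n^{-\gamma/2}$. Both rates are attained by (8).*

We have $1/2<\gamma/2<1/\alpha$, and the second gap does not close as $\beta\to\infty$. In contrast, an oracle estimates a constant $f_2$ at rate $n^{-1/\alpha}$. It suffices to use the ratio $\{Y_t-f_1(Y_{t-a})Y_{t-1}\}/Y_{t-b}$ at the first $t$ for which $|Y_{t-b}|$ exceeds a small multiple of $n^{1/\alpha}$.

For masked coefficients outside (5), and for coefficients with $a_s\le b_s$, we prove only lower bounds. We do not treat adaptation to $\beta$ or to the innovation law.

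## 4 THE GNP SPECIFICATION

Model (2) has $(a_1,b_1)=(2,1)$ and $(a_2,b_2)=(4,3)$, so it satisfies (5). The test of Yang, Härdle and Park led them to its partially linear version, in which $f_2$ is constant. Under A1 and A2, Theorems 1 and 3 give the following exponents of $1/n$ for $\beta=2$. The table concerns the specification only. We do not assert that the GNP series satisfies our assumptions.

| Target | Exponent | $\alpha=1.25$ | $\alpha=1.5$ | $\alpha\uparrow2$ |
|---|---|---|---|---|
| $f_1$, with $f_2$ unknown | $2/(2\alpha+1)$ | 0.571 | 0.500 | 0.4 |
| $f_2$, with $f_1$ known | $2/(2\alpha+1)$ | 0.571 | 0.500 | 0.4 |
| $f_2$, with $f_1$ unknown | $14/(10\alpha+15)$ | 0.509 | 0.467 | 0.4 |
| constant $f_2$, with $f_1$ unknown | $7/(4\alpha+6)$ | 0.636 | 0.583 | 0.5 |

The two coefficients are equally smooth and their multipliers have the same tail index, yet their minimax rates differ. If the index of $f_1$ were $Y_{t-4}$ instead of $Y_{t-2}$, both would have the rate in the first row.

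## APPENDIX: PROOFS

### Preliminaries

The assumptions are as follows.

**A1:** *The $\varepsilon_t$ are i.i.d. with a known, positive, symmetric, twice continuously differentiable density $g$. The function $(\log g)''$ is bounded, and $g(z)=g_0|z|^{-1-\alpha}\{1+O(1/|z|)\}$ as $|z|\to\infty$, where $g_0>0$ and $1<\alpha<2$.*

**A2:** *Each $f_q:\mathbb R\to[c_-,c_+]$ satisfies $|f_q^{(\ell)}(y)-f_q^{(\ell)}(z)|\le L|y-z|^{\beta-\ell}$ for all $y,z$. The constants $\beta\ge1$, $L>0$ and $0<c_-<c_+<1/d$ are known.*

Student's $t_\alpha$ and the symmetric $\alpha$-stable laws satisfy A1. Below, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $t$, $x$ or the coefficient functions. Order symbols are uniform in the same sense. We continue (1) beyond time $n$ and write $m_t=Y_t-\varepsilon_t$.

**Lemma A.1** *Suppose that $f_q\le\bar c$ for all $q$, and that $\rho\in(0,1)$ satisfies $\bar c\sum_q\rho^{-b_q}<1$. Put $W_t=\sum_{k=0}^{t-1}\rho^k|\varepsilon_{t-k}|$. Then $|Y_t|\le W_t$, and for $y\ge1$,*

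$$P(W_t>y)\le Cy^{-\alpha},\qquad E\{Y_t^21(|Y_t|\le y)\}\le Cy^{2-\alpha}. \tag{A.1}$$

*Moreover, the event $F_t=\{\min_{0\le k\le p}|Y_{t+k}|<\omega|Y_t|\}$ satisfies*

$$E\{Y_t^21(F_t)\}\le C. \tag{A.2}$$

**Proof.** Define $W_t^\pm$ in the same way from the positive and negative parts $\varepsilon^\pm_t$. Since $W^\pm_{t-b}\le\rho^{1-b}W^\pm_{t-1}$, induction gives

$$Y_t^\pm\le\bar c\sum_qY^\pm_{t-b_q}+\varepsilon_t^\pm\le\rho W^\pm_{t-1}+\varepsilon_t^\pm=W_t^\pm .$$

If $W_t>y$, then $|\varepsilon_{t-k}|>(1-\sqrt\rho)\rho^{-k/2}y$ for some $k$. A union bound gives the first part of (A.1), and integration gives the second.

Since $b_1=1$, the last display also gives $Y_t\ge c_-Y_{t-1}-W_t^-$. Hence, when $Y_t>0$ and $0\le k\le p$,

$$Y_{t+k}\ge c_-^pY_t-p\rho^{-p}W^-_{t+p}.$$

So $F_t\cap\{Y_t>y\}$ implies both $W_t^+>y$ and $W^-_{t+p}>cy$. The first event is increasing in the innovations and the second is decreasing. Such events are negatively correlated under a product measure (Esary, Proschan and Walkup 1967). The case $Y_t<-y$ is symmetric, so $P(F_t,|Y_t|>y)\le Cy^{-2\alpha}$. As $2\alpha>2$, (A.2) follows. ■

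The next two lemmas serve the lower bounds. Let $\pi_\tau$ be the density proportional to $(1-u^2/\tau^2)_+^3$, and put $\iota_\tau=-(\log\pi_\tau)''$ on $(-\tau,\tau)$. Then $\iota_\tau\ge0$ and $\int\iota_\tau\pi_\tau=C\tau^{-2}$. We use the integration by parts behind the van Trees inequality (Gill and Levit 1995), in a direction that depends on the data.

**Lemma A.2** *Let the coefficient functions be affine in a finite vector $\vartheta$ whose coordinates are independent with densities $\pi_{\tau_l}$. Let $G$ be an event and $v$ a bounded vector with $v_1=1$, both determined by $Y_1,\dots,Y_n$. Let $\partial_v$ denote the derivative in $\vartheta$ along $v$, with the data held fixed. Then, for any estimator $\hat\vartheta_1$ and $u>0$,*

$$P(G,|\hat\vartheta_1-\vartheta_1|<u)\le Cu\,\mathcal I^{1/2},\qquad\mathcal I=E\,1(G)\Big\{\sum_lv_l^2\iota_{\tau_l}(\vartheta_l)+\sum_{t=1}^n(\partial_vm_t)^2\Big\}.$$

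**Proof.** Fix the data. The joint density $\Pi=\prod_l\pi_{\tau_l}(\vartheta_l)\prod_tg(Y_t-m_t)$ is a compactly supported $C^2$ function of $\vartheta$. Let $T_u$ denote truncation to $[-u,u]$. Integration by parts gives

$$\int1(|\vartheta_1-\hat\vartheta_1|<u)\,\Pi\,d\vartheta=-\int T_u(\vartheta_1-\hat\vartheta_1)\,\partial_v\Pi\,d\vartheta\le u\int|\partial_v\log\Pi|\,\Pi\,d\vartheta .$$

From $\int\partial_v^2\Pi\,d\vartheta=0$ we get $\int(\partial_v\log\Pi)^2\Pi\,d\vartheta=-\int(\partial_v^2\log\Pi)\Pi\,d\vartheta$. Since $m_t$ is affine in $\vartheta$,

$$-\partial_v^2\log\Pi=\sum_lv_l^2\iota_{\tau_l}(\vartheta_l)-\sum_t(\log g)''(Y_t-m_t)(\partial_vm_t)^2 .$$

Now integrate over the data in $G$, and apply A1 and the Cauchy–Schwarz inequality. ■

Fix a transcendental number $c_0\in(c_-,c_+)$. Put $\bar y=n^{1/\alpha}\log n$ and $G_0=\{\max_{t\le n}|Y_t|\le\bar y\}$. By (A.1), $P(G_0)\to1$. The following lemma controls near coincidences between large values.

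**Lemma A.3** *Let $M,\delta,N$ be as in (4), and suppose that $|f_q-c_0|\le1/M$ for all $q$. There is $k_n=O(\log n)$ such that, for $1\le t'<t\le n$ and $y\ge M/2$,*

$$P(G_0,\ |Y_t|>y,\ |Y_t-Y_{t'}|\le2\delta)\le CN^{-1}y^{-\alpha}\{1(t-t'\le k_n)+y^{-\alpha}\}.$$

**Proof.** We first compare (1) with a linear autoregression. Let $\psi_k=0$ for $k<0$, $\psi_0=1$, and $\psi_k=c_0\sum_q\psi_{k-b_q}$ for $k\ge1$. Let $\rho_0\in(0,1)$ solve $c_0\sum_q\rho_0^{-b_q}=1$. Then $w_k=\psi_k\rho_0^{-k}$, $k\ge0$, is a positive renewal sequence with an aperiodic step law of finite support. By the renewal theorem it has a positive limit. We claim that

$$|\psi_k-\psi_l|\ge c\rho_0^k\qquad(k\ge0,\ l<k). \tag{A.3}$$

For $l<0$ this is clear. For $l\ge0$, the left side equals $\rho_0^k|w_k-\rho_0^{l-k}w_l|$, so (A.3) holds when $l$ or $k-l$ is large. Finitely many pairs remain. For these $\psi_k\ne\psi_l$, because $\psi_k$ is an integer polynomial in $c_0$ of degree exactly $k$.

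Since $\alpha>1$, we may choose $\rho_0<\rho<\rho_1<\rho_0^{1/\alpha}$. Lemma A.1 applies with this $\rho$ and a fixed $\bar c$ slightly above $c_0$. The difference $d_t=Y_t-\sum_{k<t}\psi_k\varepsilon_{t-k}$ satisfies

$$|d_t|\le c_0\sum_q|d_{t-b_q}|+M^{-1}\sum_qW_{t-b_q}.$$

As $c_0\sum_q\rho^{-b_q}<1$, induction yields

$$|d_t|\le CW_{t-1}/M. \tag{A.4}$$

Next, $|Y_t|>y$ implies that $|\varepsilon_{t-k}|>y_k:=(1-\rho/\rho_1)\rho_1^{-k}y$ for some $k\ge0$. On $G_0$ the innovations up to time $n$ are at most $2\bar y$ in modulus, so $k\le k_n:=C\log n$. Let $F$ be the whole sample space if $t-t'\le k_n$, and let $F=\{W_{t'}>y/2\}$ otherwise. The probability in the lemma is at most $\sum_{k\le k_n}P_k$, where

$$P_k=P(F,\ |\varepsilon_{t-k}|>y_k,\ |Y_t-Y_{t'}|\le2\delta).$$

Conditioning on the past before $t$ gives $P_0\le C\delta y^{-1-\alpha}P(F)\le CN^{-1}y^{-\alpha}P(F)$.

For $k\ge1$, write $e=\varepsilon_{t-k}$, and let $W'$ be $W_{t-1}+W_{t'}$ with $e$ replaced by zero. By (A.3) and (A.4),

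$$|m_t-Y_{t'}-\zeta e-R|\le C(|e|+W')/M,$$

where $\zeta=\psi_k-\psi_{k-t+t'}$ satisfies $|\zeta|\ge c\rho_0^k$, and $R$ is a linear combination of the other innovations before $t$. None of $R$, $W'$ and $F$ involves $e$ or $\varepsilon_t$.

Given the past before $t$, the event $|Y_t-Y_{t'}|\le2\delta$ has probability at most $C\delta(1+|m_t-Y_{t'}|)^{-1-\alpha}$. Integrate this bound over $z<|e|\le2z$, where $z\ge y_k$. There $g(e)\le Cz^{-1-\alpha}$, so the integral is at most

$$C\delta z^{-1-\alpha}|\zeta|^{-1}\Big(1+\frac{z+W'}M\Big)\le CN^{-1}\rho_0^{-k}z^{-\alpha}(1+W'/y).$$

Summing over $z=y_k,2y_k,4y_k,\dots$ gives

$$P_k\le CN^{-1}y^{-\alpha}(\rho_1^\alpha/\rho_0)^k\,E\{(1+W'/y)1(F)\}.$$

The expectation is always bounded. If $t-t'>k_n$, it is at most $Cy^{-\alpha}$ by (A.1), because $W'$ is at most $2W_{t'}$ plus an independent variable with bounded mean. Since $\rho_1^\alpha<\rho_0$, summation over $k$ completes the proof. ■

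For the upper bounds we record some facts about trials. We have $V_{t+1}\le\rho V_t+|\varepsilon_{t+1}|$, so $V_t$ has drift at most $-1$ while it exceeds $v_0$. Optional stopping gives $E(\sigma_{i+1}-\sigma_i)\le C$. A fixed number of blocks is therefore finished by time $n$ with probability at least $1-C\eta$. We fix $\eta$ according to the tolerated error probability, allow constants to depend on it, and work with the infinite sequence of trials.

Let $P_i$ and $E_i$ denote conditioning on the past up to $\sigma_i$. Since $V_{\sigma_i}\le v_0$, the following hold under $P_i$.

- On $Q$, the density of $Z$ lies between two positive constants.
- Given $Z\in Q$, the density of $\xi_0$ is $g_0y^{-1-\alpha}\{1+O(1/y)\}$ as $y\to\infty$.
- The variables $e_1,\dots,e_p$ are i.i.d. with density $g$, independently of $(Z,\xi_0)$.
- On $\{Z\in Q\}$, $|\xi_k|\le C(1+|\xi_0|+\sum_{l=1}^k|e_l|)$ for $0\le k\le p$.

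**Lemma A.4** *Let $f$ satisfy A2, let $H\to\infty$, and let $n_0\nu\ge cH^{1/\beta}$. Write $1_i(I)$ for the indicator that trial $i$ is selected and $X_i\in I$. Suppose that, for every interval $I\subset D$,*

$$E_i1_i(I)\ge c\nu|I|,\qquad E_i\{|R_i-f(X_i)|1_i(I)\}\le\nu|I|\Lambda(I),$$

*where $\Lambda(I)$ is determined before the block and $E\Lambda(I)\le C/H$. Then the interpolation estimator satisfies $\sup_{x\in D}E|\tilde f(x)-f(x)|\le C/H$.*

**Proof.** The interpolation weights are bounded because the kept pieces are separated. Compare with the Taylor polynomial of $f$ at $x$. If scale $k$ is used, the error is at most

$$C\delta_k^\beta+C\sum_I\sum_i|R_i-f(X_i)|1_i(I),$$

where $I$ runs over the kept pieces of that scale.

A scale $k\ge1$ is used only if some kept piece $I'$ of scale $k-1$ is empty. This has probability at most $C\exp(-c2^k)$. Successive conditioning also gives

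$$E\Big[|R_i-f(X_i)|1_i(I)\prod_{i'\ne i}\{1-1_{i'}(I')\}\Big]\le\nu|I|\,(1-c\nu|I'|)^{n_0-1}E\Lambda(I).$$

Adding the terms for $k=0$ and for the absence of a complete scale, we get

$$E|\tilde f(x)-f(x)|\le C\sum_{k\ge0}(\delta_k^\beta+2^k/H)\exp(-c2^k)+C\exp(-cn_0\nu)\le C/H.\qquad■$$

**Lemma A.5** *Assume (5), and put $\kappa(Z)=\prod_{k=1}^jf_1(\xi_{k-a})$. Uniformly in $Z\in Q$ and $y\in[M,2M]$,*

$$P_i(A_i,\xi_0\in dy\mid Z)=g_0y^{-1-\alpha}\{1+O(1/M)\}\,dy,$$

$$P_i(B_i,\xi_j\in dy\mid Z)=\kappa(Z)^\alpha g_0y^{-1-\alpha}\{1+O(1/M)\}\,dy.$$

**Proof.** For $1\le k<b$, we have $\xi_k=f_1(\xi_{k-a})\xi_{k-1}+e_k$ plus a bounded function of $Z$. Since $j<a$, the factors in $\kappa$ depend only on $Z$. Thus $\xi_j=\kappa\xi_0+\zeta$ with $c_-^p\le\kappa\le1/2$. Here $\zeta$ depends only on $Z,e_1,\dots,e_j$, and $E(|\zeta|\mid Z)\le C$.

Condition on $Z,e_1,\dots,e_{b-1}$. Suppose first that all these innovations are at most $c'M$ in modulus, for a sufficiently small constant $c'$. The recursion then shows that $B_i$ is equivalent to $\xi_j\in[M,2M]$. On this interval $\xi_j$ has density

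$$\kappa^\alpha g_0y^{-1-\alpha}[1+O\{(1+|\zeta|)/M\}].$$

The remaining values of the innovations have probability $O(M^{-\alpha})$. For these, the density of $\xi_j$ restricted to $B_i$ is $O(M^{-1-\alpha})$, because $\xi_0\ge\omega M$ on $B_i$. Averaging proves the second formula. The first follows in the same way, since for small innovations $A_i$ is equivalent to $\xi_0\in[M,2M]$. ■

### Proof of main results

All lower bounds use the following construction. Let $K$ be a smooth function with values in $[0,1]$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$. Choose $J=\lfloor x_0/h\rfloor$ disjoint intervals $(x_i-h,x_i+h)\subset D_0$, $1\le i\le J$. Put

$$f_s=c_0+\sum_{i=1}^J\theta_iK_i,\qquad K_i(y)=K\{(y-x_i)/h\},$$

where the $\theta_i$ are independent with density $\pi_\tau$ and $\tau=c_1h^\beta$. For small $c_1$, A2 holds. For a constant $f_s$, take instead $J=1$, $x_1=0$, $K_1\equiv1$ and $\tau=c_1n^{-\gamma/2}$. In both cases $\sum_iK_i^2\le1$.

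Apply Lemma A.2 to each $\theta_i$, with estimator $\hat f(x_i)-c_0$, an event $G_i$, and resulting information $\mathcal I_i$. Suppose that

$$\sum_iP(G_i^c)\le J/2,\qquad\sum_i\mathcal I_i\le CJ\tau^{-2}. \tag{A.5}$$

Then $J^{-1}\sum_iP\{|\hat f(x_i)-f_s(x_i)|<u\}\le1/2+Cu/\tau$. Hence (A.5) implies that $\tau$ is a lower rate.

**Proof of Theorem 1.** For the lower bounds, fix the other coefficients and let $v$ be the coordinate direction of $\theta_i$. Then $\partial_vm_t=K_i(Y_{t-a_s})Y_{t-b_s}$.

For (i) and (ii), take $h=n^{-1/(\alpha\beta+1)}$ and $y=C_1h^{-\beta}$. Let $G_i$ be the event that no $t\le n$ has both $K_i(Y_{t-a_s})>0$ and $|Y_{t-b_s}|>y$. By (A.1),

$$\sum_iP(G_i^c)\le Cny^{-\alpha}=CC_1^{-\alpha}/h,\qquad\sum_i\mathcal I_i\le CJ\tau^{-2}+Cny^{2-\alpha}.$$

For a large fixed $C_1$ this gives (A.5).

For (iii), take $h=n^{-1/(2\beta+1)}$ and let $G_i$ be the whole space. Since $a_s\le b_s$, the conditions $|Y_{t-a_s}|\le x_0$ and $|Y_{t-b_s}|>x_0/\omega$ imply $F_{t-b_s}$. By (A.2), $\sum_i\mathcal I_i\le CJ\tau^{-2}+Cn$, which is (A.5).

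For the upper bounds we apply Lemma A.4 with $H=n^{\beta/(\alpha\beta+1)}$ and $\nu=H^{-\alpha}$, so that $n\nu=H^{1/\beta}$. As $a_s>b_s$, the variable $X_i$ in (3) is a coordinate of $Z$, and the first condition of the lemma holds. In the oracle problem, subtract all the known terms from $\xi_{b_s}$ before dividing by $\xi_0$. Then $R_i-f_s(X_i)=e_{b_s}/\xi_0$, and we may take $\Lambda=C/H$.

For (ii), assume inductively that $\sup_{x\in D_0}E|\tilde f_q(x)-f_q(x)|\le C/H$ for $q<s$. Consider the equation for $\xi_{b_s}$. Its terms with $q>s$ are bounded, because their multipliers are coordinates of $Z$. For $q<s$, the index $\xi_{b_s-a_q}$ is a coordinate of $Z$ because $f_s$ is not masked, and the multiplier has conditional absolute mean $O(H)$. We may therefore take

$$\Lambda(I)=\frac CH+\frac C{|I|}\sum_{q<s}\int_Q1(z_{b_s-a_s}\in I)\,|\tilde f_q-f_q|(z_{b_s-a_q})\,dz .$$

This has mean $O(1/H)$, so Lemma A.4 completes the induction. ■

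**Proof of Theorem 2.** Take $r<s$ with $a_r\le b_s$. In the varying case let $h=n^{-\gamma/(2\beta+1)}$. In both cases $J\tau^{-2}\asymp NM^2$ and $\tau\le1/M$. Put $f_q=c_0$ for $q\ne r,s$, and

$$f_r(y)=c_0+\sum_ku_kK(y/\delta-k),$$

where $k$ runs over the integers with $M-1\le|k\delta|\le\bar y+1$. The $u_k$ have density $\pi_{c_1/M}$ and are independent of each other and of the $\theta_i$. At most two bumps overlap at any point, and $\delta^\beta=1/M$. So for small $c_1$, both A2 and the hypothesis of Lemma A.3 hold for every parameter value. We take $G_i=G_0$, and it remains to show that $\sum_i\mathcal I_i\le CNM^2$.

On $G_0$, call a time $t\le n$ *hidden* if

(a) $|Y_{t-b_s}|>M/\omega$;

(b) $\min(|Y_{t-a_r}|,|Y_{t-b_r}|)\ge\omega|Y_{t-b_s}|$;

(c) $|Y_{t'}-Y_{t-a_r}|>2\delta$ for all $t'\le n$ with $t'\ne t-a_r$.

For hidden $t$, let $k(t)$ be an integer nearest to $Y_{t-a_r}/\delta$. The corresponding bump equals 1 at $Y_{t-a_r}$ and vanishes at every other observation. Thus, for fixed data, $u_{k(t)}$ enters $m_t$ and no other conditional mean.

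Define the direction for $\theta_i$ as follows. Its $\theta_i$-coordinate is 1. For each hidden $t$, its $u_{k(t)}$-coordinate is $-K_i(Y_{t-a_s})Y_{t-b_s}/Y_{t-b_r}$. All other coordinates are zero. Then $\partial_vm_t=0$ at hidden times, and $\partial_vm_t=K_i(Y_{t-a_s})Y_{t-b_s}$ at all other times.

Let $\mathcal V_k$ be the event that some $Y_t$, $t\le n$, lies in $((k-1)\delta,(k+1)\delta)$. By (b),

$$\sum_i\mathcal I_i\le CJ\tau^{-2}+\omega^{-2}\sum_kE\{1(\mathcal V_k)\iota_{c_1/M}(u_k)\}+E\Big\{1(G_0)\sum_{t\text{ not hidden}}Y_{t-b_s}^2\Big\}. \tag{A.6}$$

The path up to its first visit to $((k-1)\delta,(k+1)\delta)$ is a function of the innovations and of the parameters other than $u_k$. Hence $\mathcal V_k$ is independent of $u_k$. The middle term of (A.6) is therefore at most

$$CM^2\sum_kP(\mathcal V_k)\le CM^2\sum_{t\le n}P(|Y_t|>M-2)\le CNM^2.$$

We split the last term of (A.6) according to the first condition that fails. Failure of (a) contributes at most $CnM^{2-\alpha}=CNM^2$, by (A.1). Since $a_r,b_r\le b_s$, failure of (b) implies $F_{t-b_s}$, and so contributes at most $Cn\le CNM^2$, by (A.2).

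If only (c) fails, then $|Y_{t-a_r}|>M$ and $|Y_{t-b_s}|\le|Y_{t-a_r}|/\omega$. The contribution is at most

$$C\sum_{1\le t'<t\le n}E\{Y_t^2\,1(G_0,\ |Y_t|>M/2,\ |Y_t-Y_{t'}|\le2\delta)\}.$$

Apply Lemma A.3 at the levels $y=M/2,M,2M,\dots$ below $\bar y$. Since $1<\alpha<2$ and $\bar y=MN^{1/\alpha}\log n$, this sum is at most

$$CN^{-1}(nk_n\bar y^{2-\alpha}+n^2M^{2-2\alpha})\le CM^2\{N^{(2-\alpha)/\alpha}\log^2n+N\}\le CNM^2.$$

This proves (A.5) in both cases. ■

**Proof of Theorem 3.** The lower bounds follow from Theorem 2. For the upper bounds, note that $N\le M^2$ because $\beta\ge1$. In the varying case, $Nh=M^{2\beta/(2\beta+1)}$ and $Mh^\beta=(Nh)^{-1/2}$. In both cases it suffices to show that $|\hat f_2(x)-f_2(x)|$ is at most a constant multiple of $M^{-1}(Nh)^{-1/2}$, outside an event of prescribed small probability.

*The pilots.* By (6) and Lemma A.5, Lemma A.4 applies to step (i) with $H=M$ and $\Lambda=C/M$. Here $n\nu=M^{1/\beta}$. Thus $E|\tilde f_1(y)-f_1(y)|\le C/M$ on $[M,2M]$.

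Let $\mu$ be the probability measure on $[M,2M]$ with density proportional to $y^{-1-\alpha}$. By (7) and Lemma A.5, Lemma A.4 applies to step (ii) with $\Lambda=C/M+C\int|\tilde f_1-f_1|\,d\mu$. Thus $E|\tilde f_2(y)-f_2(y)|\le C/M$ on $D_0$.

Write the Taylor polynomial of $f_2$ at $x$ as $T=\tilde P+\theta_0^T\mathbf p/M$. On $I_x$ we have $M|f_2-T|\le C(Nh)^{-1/2}$, and hence $E|\theta_0|\le C$. Put $\Delta=M(f_1-\tilde f_1)$. For $S\ge1$, the event

$$|\theta_0|+\int|\Delta|\,d\mu+M\int_{D_0}|\tilde f_2-f_2|\le S \tag{A.7}$$

has probability at least $1-C/S$. From now on we condition on the first two blocks and assume (A.7). We require $\lambda S\le1/2$, and $\varphi(z)\ge1/2$ for $|z|\le\lambda/\omega$.

*The phase.* Let $\Gamma=\int\exp(\mathrm i\lambda\Delta)\,d\mu$ and $\chi=\arg\Gamma$. Then $|\Gamma-1|\le\lambda S$, so $|\chi|\le2\lambda S$. By the definition of $\chi$,

$$\int\sin(\lambda\Delta-\chi)\,d\mu=0. \tag{A.8}$$

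On $A_i$, equation (6) gives

$$U_i=\Delta(\xi_0)+Me_a/\xi_{a-1}+O\{|\tilde f_2-f_2|(\xi_{a-a_2})\}.$$

Integration over $e_a$ cancels the denominator $\varphi(\lambda M/\xi_{a-1})$ in step (iii). By Lemma A.5 and (A.7), the $i$-th summand there has conditional mean $P_i(A_i)\{\Gamma+O(1/M)\}$, where $P_i(A_i)\asymp M^{-\alpha}$. Its conditional variance is $O(M^{-\alpha})$. Orthogonality of martingale differences yields

$$\hat\Gamma=w\{\Gamma+O(1/M)\}+O_p(N^{-1/2}),$$

where $w=N^{-1}\sum_iP_i(A_i)$ is real and lies between two positive constants. Therefore $\hat\chi=\chi+O_p(N^{-1/2})$.

*The estimating equation at $\theta_0$.* On $B_i\cap\{X\in I_x\}$, equation (7) gives

$$U_i'(\theta)=\Delta(\xi_j)+\frac{Me_b}{\xi_{b-1}}+(\theta_0-\theta)^T\mathbf p(X)\frac{\xi_0}{\xi_{b-1}}+O\{(Nh)^{-1/2}\}. \tag{A.9}$$

By symmetry of $g$, $E\sin(u+ze_b)=\varphi(z)\sin u$. Integrate first over $e_b$, and then over $\xi_j$ given $Z$, using Lemma A.5 and (A.8). Each summand of $Nh\,\Psi(\theta_0,\chi)$ then has conditional mean $O[hM^{-\alpha}\{(Nh)^{-1/2}+1/M\}]$. Its conditional variance is $O(hM^{-\alpha})$. Also, $\Psi$ is Lipschitz in its second argument with constant $O_p(1)$. It follows that

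$$\Psi(\theta_0,\hat\chi)=O_p\{(Nh)^{-1/2}\}. \tag{A.10}$$

*Inversion.* Let $\sum'$ denote $(Nh)^{-1}$ times the sum over the trials of the fourth block with $B_i$ and $X\in I_x$. Put

$$\Sigma=\sum{}'\mathbf p(X)\mathbf p(X)^T,\qquad\Xi=\sum{}'\{|\Delta(\xi_j)|+|e_b|+S\}.$$

By Lemma A.5, the sum of the conditional means of the terms of $\Sigma$ has eigenvalues bounded away from zero. The martingale remainder is $O_p\{(Nh)^{-1/2}\}$. So $\Sigma\ge c\,\mathrm{Id}$ with probability tending to one. Lemma A.5 and (A.7) also give $E\Xi\le CS$, so $\Xi\le S^2$ with probability at least $1-C/S$. Now

$$-\frac{\partial\Psi}{\partial\theta^T}(\theta,\hat\chi)=\lambda\sum{}'\mathbf p(X)\mathbf p(X)^T\frac{\xi_0}{\xi_{b-1}\varphi(\lambda M/\xi_{b-1})}\cos\{\lambda U_i'(\theta)-\hat\chi\}.$$

The fraction lies in $[\omega^2,2\omega^{-2}]$. Work on the two events above and on $|\hat\chi|\le3\lambda S$. From $\cos z\ge1-|z|$ and (A.9), we get for all $|\theta|\le S$

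$$-\frac{\partial\Psi}{\partial\theta^T}(\theta,\hat\chi)\ge\lambda(c-C\lambda S^2)\,\mathrm{Id},$$

where $c$ and $C$ do not depend on $S$ or $\lambda$.

Choose $S$ large according to the tolerated error probability, and then $\lambda$ small enough that also $C\lambda S^2\le c/2$. Integrating along the segment from $\theta_0$ to $\hat\theta$ gives

$$\frac{c\lambda}2|\hat\theta-\theta_0|\le|\Psi(\hat\theta,\hat\chi)-\Psi(\theta_0,\hat\chi)|\le2|\Psi(\theta_0,\hat\chi)|.$$

Since $\hat f_2(x)-f_2(x)=(\hat\theta-\theta_0)^T\mathbf p(x)/M$, (A.10) gives the rate $M^{-1}(Nh)^{-1/2}$. This equals $n^{-\gamma\beta/(2\beta+1)}$ in the varying case and is of order $n^{-\gamma/2}$ in the constant case. ■
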